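# The Cost of Transitivity in Measuring Extreme Tail Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Liu decide which of two variables has the greater influence in the extremes by the sign of a functional $\Delta$ of the tail copula. We show that this relation can form a cycle on a Markov chain of three variables, and we determine the statistical cost of excluding such behavior. We consider tests of direction against Khoudraji alternatives, uniformly over distributions with tail dependence coefficient at least $\chi_0$ and a second-order remainder of known order $\gamma$. Over all notions of direction based on the tail copula, the best separation rate is $n^{-\gamma/(2\gamma+1)}$, and $\Delta$ attains it when $\chi_0>3/4$. No such notion that is transitive along stochastically increasing Markov chains attains a rate $n^{-b}$ with $b>\gamma/(2\gamma+2)$. This lower bound needs no continuity assumption, and its exponent is sharp: an explicit additive measure $\kappa$ has separation rate $n^{-\gamma/(2\gamma+2)}\log n$. A transitive notion that matches this rate for every $\chi_0$ can never point in the direction opposite to $\kappa$.

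*AMS subject classifications:* Primary 62G32; secondary 62G10, 62H05, 62C20.

*Keywords:* Tail association, tail asymmetry, Markov product, transitivity, minimax testing.

## 1. Introduction

Extreme events are often passed along: a flood moves from one gauging station to the next, and a large loss moves from one asset to another. Suppose that $X$ has the greater extremal influence in the pair $(X,Y)$, that $Y$ has the greater influence in $(Y,Z)$, and that $Y$ is the only link between $X$ and $Z$. One would then expect $X$ to have the greater influence in $(X,Z)$. Without this property, pairwise comparisons need not fit into any ordering of the variables.

Das and Liu [3] introduced the *Extreme Tail Association* (ETA) coefficient $\eta$ and the tail asymmetry measure $\Delta$. In terms of the tail copula $\Lambda$ of $(X,Y)$,

$$\Delta(X,Y)=\eta(X|Y)-\eta(Y|X)=3\int_0^1\{\Lambda(u,1)^2-\Lambda(1,u)^2\}\,du. \tag{1.1}$$

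They prove asymptotic normality of a rank estimator $\Delta_{k,n}$ and build a bootstrap test on it. They also suggest using its sign in causal investigations, and raise the possibility that other functionals of $\Lambda$ may be easier to test. Other measures of direction or non-exchangeability in the tails appear in [4, 9, 11, 15], and inference for the causal tail coefficient of [11] is developed in [1].

These works study one measure at a time. The closest lower bound known to us is that of Drees and Huang [6], who found the best rate for estimating the stable tail dependence function under a second-order condition. Here we prove a lower bound that holds simultaneously for all transitive definitions of direction. It is worse than the Drees–Huang rate by a power of the sample size.

### 1.1. Direction rules and separation rates

Let $(X,Y)$ have continuous margins and survival copula $\overline C$. Its tail copula is $\Lambda(x,y)=\lim_{t\to\infty}t\overline C(x/t,y/t)$, and its tail dependence coefficient is $\chi=\Lambda(1,1)$. Let $\mathcal L$ be the set of nonzero tail copulas on $[0,\infty)^2$, and write $\Lambda^\top(x,y)=\Lambda(y,x)$. The *Markov product* [19] is

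$$(\Lambda_1*\Lambda_2)(x,z)=\int_0^\infty\partial_2\Lambda_1(x,y)\,\partial_1\Lambda_2(y,z)\,dy .$$

It is the tail copula of the end points of a stochastically increasing Markov chain with links $\Lambda_1$ and $\Lambda_2$; see Proposition 2.1.

**Definition 1.1.** A *direction rule* is a set $\mathcal D\subset\mathcal L$ that never contains both $\Lambda$ and $\Lambda^\top$. It is *transitive* if $\Lambda_1,\Lambda_2\in\mathcal D$ implies $\Lambda_1*\Lambda_2\in\mathcal D$.

We read $\Lambda\in\mathcal D$ as "$X$ has the greater influence". Every functional with $T(\Lambda^\top)=-T(\Lambda)$ gives a rule $\mathcal D_T=\{T>0\}$. A rule may leave pairs undecided, and no regularity is required of it.

Fix $\gamma>0$, $K>0$ and $\chi_0\in(0,1)$. Let $\mathcal F$ be the class of distributions with continuous margins whose tail copula exists and satisfies

$$\Lambda(1,1)\ge\chi_0,\qquad |\overline C(u,v)-\Lambda(u,v)|\le K\max(u,v)^{1+\gamma}\quad\text{on }[0,\tfrac12]^2 . \tag{1.2}$$

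This is a uniform counterpart of the second-order condition (C2) in [3].

Call $\Lambda$ a *tilt of size $t$* if $\Lambda(x,y)=\Lambda^*(\alpha x,\beta y)$, where $\Lambda^*\in\mathcal L$ is symmetric, $\alpha,\beta\in(0,1]$ and $t=\log(\alpha/\beta)$. Tilts are the tail copulas produced by Khoudraji's device [14], and they include the three families of examples in [3]. Given $n$ i.i.d. observations from $F\in\mathcal F$, we test

$$\mathcal H_0:\Lambda\notin\mathcal D\qquad\text{vs.}\qquad \mathcal H_1(\varepsilon):\Lambda\text{ is a tilt of size at least }\varepsilon. \tag{1.3}$$

The null hypothesis is the whole complement of $\mathcal D$, because a rejection is meant to certify the direction. For $\mathcal D_\Delta$ it is the one-sided form of the null hypothesis in [3].

**Definition 1.2.** The *separation rate* $\varepsilon_n(\mathcal D)$ is the infimum of those $\varepsilon>0$ for which some test of (1.3) has maximal type I error plus maximal type II error at most $1/2$.

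Tests may use all of the data and the constants $\gamma,K,\chi_0$. The rule $\mathcal D$ does not depend on $n$.

#### 1.1.1. Summary of the results

1. Every rule has $\varepsilon_n(\mathcal D)\ge c\,n^{-\gamma/(2\gamma+1)}$ for large $n$, and this order is attainable. The rule $\mathcal D_\Delta$ attains it when $\chi_0>3/4$, but is not transitive.
2. No transitive rule has $\varepsilon_n(\mathcal D)=O(n^{-b})$ with $b>\gamma/(2\gamma+2)$. This is the main result.
3. An explicit transitive rule $\mathcal D_\kappa$ has $\varepsilon_n(\mathcal D_\kappa)\asymp n^{-\gamma/(2\gamma+2)}\log n$.
4. A transitive rule that is this fast for every $\chi_0$ is contained in $\{\kappa\ge0\}$.

For example, when $\gamma=1$ the two rates are $n^{-1/3}$ and $n^{-1/4}\log n$.

Section 2 treats Markov chains, defines $\kappa$ and gives the cycle for $\Delta$. Section 3 contains the first two results and Section 4 the last two. Section 5 concludes, and the proofs are in the Appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line and depend on neither $n$ nor $F\in\mathcal F$.

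## 2. Association and asymmetry along Markov chains

### 2.1. Tail copulas and convolution

By the spectral representation [2, Chapter 6], tail copulas are exactly the functions $\int\min(xw,y(1-w))\,H(dw)$, where $H$ is a unique measure on $[0,1]$ with $\int w\,dH=\int(1-w)\,dH=1$. Transport $\sqrt{w(1-w)}\,H(dw)$ to the real line by $r=\log\{w/(1-w)\}$. This shows that

$$\Lambda_\nu(x,y)=\int_{\mathbb R}\min(xe^{r/2},ye^{-r/2})\,\nu(dr) \tag{2.1}$$

is a bijection between $\mathcal L$ and the nonzero positive measures $\nu$ with $M_\nu(\pm\frac12)\le1$, where $M_\nu(s)=\int e^{sr}\nu(dr)$. We identify $\Lambda_\nu$ with $\nu$. The following facts are immediate from (2.1).

1. $\Lambda_\nu^\top$ corresponds to the reflection $\check\nu$ of $\nu$, and $\chi=\int e^{-|r|/2}\nu(dr)$.
2. $\Lambda_\nu(\alpha x,\beta y)$ corresponds to $\sqrt{\alpha\beta}\,\nu*\delta_t$ with $t=\log(\alpha/\beta)$. In particular, the measure of a tilt of size $t$ is symmetric about $t$.
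3. $\Lambda_\nu$ is the distribution function of the image of $dt\,\nu(dr)$, $t>0$, under $(t,r)\mapsto(te^{-r/2},te^{r/2})$. We denote this measure on $(0,\infty)^2$ by $\Lambda_\nu$ too.

The next proposition is known in other parametrizations and under various conditions [13, 18, 19]. A short proof is included in Appendix A.

**Proposition 2.1.**

(a) $\Lambda_{\nu_1}*\Lambda_{\nu_2}=\Lambda_{\nu_1*\nu_2}$, where $\nu_1*\nu_2$ is the convolution.

(b) Let $X,Y,Z$ have continuous margins, with $X$ and $Z$ conditionally independent given $Y$ and both stochastically increasing in $Y$. If $(X,Y)$ and $(Y,Z)$ have tail copulas $\Lambda_1$ and $\Lambda_2$, then $(X,Z)$ has tail copula $\Lambda_1*\Lambda_2$.

(c) Every pair $\Lambda_1,\Lambda_2\in\mathcal L$ arises from such a chain.

Thus Definition 1.1 asks exactly for transitivity along the chains in (b).

### 2.2. An additive measure of tail asymmetry

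**Definition 2.2.** For $\Lambda\in\mathcal L$, let

$$\kappa(\Lambda)=\frac{\int_0^1\{\Lambda(u,1)-\Lambda(1,u)\}\,u^{-3/2}\log(1/u)\,du}{\int_0^1\{\Lambda(u,1)+\Lambda(1,u)\}\,u^{-3/2}\,du}.$$

**Proposition 2.3.** We have $\kappa(\Lambda_\nu)=\int r\,\nu(dr)/\nu(\mathbb R)$. Hence

$$\kappa(\Lambda^\top)=-\kappa(\Lambda),\qquad \kappa(\Lambda_1*\Lambda_2)=\kappa(\Lambda_1)+\kappa(\Lambda_2),$$

and $\kappa=t$ on every tilt of size $t$. In particular, $\mathcal D_\kappa$ is transitive.

*Proof.* See Appendix A. ∎

The extremal variogram of Engelke and Volgushev [7] is also additive along chains, but it is symmetric and carries no direction.

### 2.3. Examples

**Example 2.4** (a cycle for $\Delta$). Let $\Lambda_0(x,y)=\frac15\{\min(4x,y)+\min(x,4y)\}$, and take a chain as in Proposition 2.1(b) with links

$$\Lambda_1(x,y)=\min(x,y/4),\qquad\Lambda_2(x,y)=\Lambda_0(x/2,y).$$

For $0\le u\le 1$ we have $5\Lambda_2(u,1)=\min(2u,1)+u/2$ and $5\Lambda_2(1,u)=u+\min(4u,\frac12)$. This gives $\eta(Y|Z)=464/3200$ and $\eta(Z|Y)=407/3200$.

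The measures of the links are $\nu_1=\frac12\delta_{\log4}$ and $\nu_2=2^{-1/2}\nu_0*\delta_{-\log2}$, with $\nu_0$ symmetric. Hence $\Lambda_1*\Lambda_2=\frac12\Lambda_2^\top$, and (1.1) gives

$$\Delta(X,Y)=\frac3{32},\qquad\Delta(Y,Z)=\frac{57}{3200},\qquad\Delta(Z,X)=\frac{57}{12800}.$$

All three values are positive.

**Example 2.5** (other transitive rules). For each complex $z$ with $0<\operatorname{Re}z\le\frac12$, the rule $\{|M_\nu(z)|>|M_\nu(-z)|\}$ is transitive. On extreme-value copulas, the case $z=\frac12$ compares the two causal tail coefficients; see [1, Example 2.2]. The sign of any linear combination of odd cumulants of $\nu/\nu(\mathbb R)$ also gives a transitive rule, and so does any intersection of transitive rules.

## 3. Testing for tail direction

### 3.1. The best rate over all rules

We begin with a benchmark. The rate is the one found for estimation in [6], and the proof is of the same standard type.

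**Theorem 3.1.** Let $\gamma,K>0$ and $\chi_0\in(0,1)$. For all large $n$:

(a) every direction rule satisfies $\varepsilon_n(\mathcal D)\ge c\,n^{-\gamma/(2\gamma+1)}$;

(b) some direction rule satisfies $\varepsilon_n(\mathcal D)\le C\,n^{-\gamma/(2\gamma+1)}$. If $\chi_0>3/4$, one can take $\mathcal D_\Delta$, with a test based on $\Delta_{k,n}$ and $k=\lfloor n^{2\gamma/(2\gamma+1)}\rfloor$.

*Proof.* See Appendix B. ∎

So when tail dependence is strong, no other functional of the tail copula improves on $\Delta$ in rate.

### 3.2. A lower bound for transitive rules

**Theorem 3.2.** Let $\gamma,K>0$ and $\chi_0\in(0,1)$, and let $\mathcal D$ be any transitive direction rule. Then

$$\limsup_{n\to\infty}\,n^{b}\,\varepsilon_n(\mathcal D)=\infty\qquad\text{for every }b>\frac{\gamma}{2\gamma+2}.$$

*Proof.* See Appendix B. ∎

The proof first extracts from $\mathcal D$ a functional $\Phi$ that is additive under convolution and equals $t$ on tilts of size $t$. A faster test would make $\Phi$ Hölder continuous with exponent above $1/2$. That in turn would make $g(\theta)=\Phi(\delta_0+\theta\delta_h)$ extend holomorphically to a disc of radius larger than one. But $g(0)=0$, while additivity gives $g(\theta)+g(1/\theta)=h$, and no such holomorphic function exists.

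The link between testing and moduli of continuity is classical [5]. Additive functionals of convolution semigroups have been classified under continuity or monotonicity assumptions [16, 17]. Here the only regularity available comes from the existence of a test.

**Corollary 3.3.** Suppose a direction rule has $\varepsilon_n(\mathcal D)=O(n^{-b})$ for some $b>\gamma/(2\gamma+2)$. Then there are $\Lambda_1,\dots,\Lambda_m\in\mathcal D$, each with $\Lambda_i(1,1)\ge\chi_0$, such that $\Lambda_1*\cdots*\Lambda_m$ is symmetric.

*Proof.* Otherwise the set of all such products is a transitive direction rule, since $\Lambda*\Lambda^\top$ is always symmetric. Within $\mathcal F$, its null hypothesis is contained in that of $\mathcal D$. Its separation rate is therefore also $O(n^{-b})$, contrary to Theorem 3.2. ∎

By Theorem 3.1(b), the corollary applies to $\Delta$ with $\chi_0$ arbitrarily close to one.

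## 4. Asymptotic behavior and optimality of $\kappa$

### 4.1. A rank estimator

As in [3], let $\rho_i$ be the reverse rank of the concomitant $X$-value of the $i$-th largest $Y$-value. Define

$$\kappa_{k,n}=\frac{\sum_{i<k}w_i\log(i/\rho_i)}{\sum_{i<k}w_i},\qquad w_i=\frac{3(i+\rho_i)(k-i-\rho_i)_+^2}{k^3\sqrt{i\rho_i}},$$

with $0/0=0$.

**Theorem 4.1.** Let $\gamma,K>0$, $\chi_0\in(0,1)$ and $k=\lfloor n^{\gamma/(\gamma+1)}\rfloor$. Uniformly over $\mathcal F$,

$$\kappa_{k,n}-\kappa(\Lambda)=O_{\mathbb P}\big(n^{-\gamma/(2\gamma+2)}\log n\big).$$

Moreover, $\varepsilon_n(\mathcal D_\kappa)\asymp n^{-\gamma/(2\gamma+2)}\log n$.

*Proof.* See Appendix C. ∎

Hence the exponent in Theorem 3.2 is sharp.

### 4.2. Uniqueness

**Theorem 4.2.** Fix $\gamma,K>0$. Let $\mathcal D$ be a transitive direction rule such that

$$\varepsilon_n(\mathcal D)=o\big(n^{-\gamma/(2\gamma+2)}\log^3n\big)\qquad\text{for every }\chi_0\in(0,1).$$

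Then $\kappa\ge0$ on $\mathcal D$. Moreover, for every $\chi_0$ and all large $n$, $\varepsilon_n(\mathcal D)\ge c\,n^{-\gamma/(2\gamma+2)}\log n$.

*Proof.* See Appendix C. ∎

So a transitive rule that is to work at every strength of tail dependence cannot improve even the logarithm in Theorem 4.1.

## 5. Conclusion

Under the second-order condition (1.2), a notion of direction based on the tail copula can be transitive or can be tested at the Drees–Huang rate, but not both. The measure $\Delta$ has the best rate overall when $\chi_0>3/4$, and $\kappa$ has the best exponent among transitive rules. Some questions remain open.

1. For a general transitive rule, Theorem 3.2 gives a bound at infinitely many sample sizes. We do not know the best bound valid at all sample sizes, or for rules that change with $n$.
2. Our tests use $\gamma$. Adaptation to $\gamma$, a limit distribution for $\kappa_{k,n}$ and a bootstrap procedure would be needed for routine use.
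3. Notions of direction that depend on more than the tail copula, and asymptotically independent pairs, are not covered.

## Appendix A: Proof of results in Section 2

*Proof of Proposition 2.1.* (a) For almost every $y$,

$$\partial_2\Lambda_{\nu_1}(x,y)=\int e^{-r/2}\,\mathbb I(y<xe^r)\,\nu_1(dr),\qquad \partial_1\Lambda_{\nu_2}(y,z)=\int e^{s/2}\,\mathbb I(y<ze^{-s})\,\nu_2(ds).$$

The product of the two integrands has integral $\min(xe^{(r+s)/2},ze^{-(r+s)/2})$ over $y>0$. Fubini's theorem gives the claim.

(b) Put $f_t(y)=t\overline C_{XY}(x/t,y/t)$ and $g_t(y)=t\overline C_{YZ}(y/t,z/t)$. Conditional independence gives

$$t\overline C_{XZ}(x/t,z/t)=\int_0^tf_t'(y)g_t'(y)\,dy.$$

By stochastic monotonicity, $f_t$ and $g_t$ are concave. Their derivatives therefore converge almost everywhere to those of their limits, and are bounded by $\min(1,x/y)$ and $\min(1,z/y)$. Dominated convergence applies.

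(c) The extreme-value copula with stable tail dependence function $x+y-\Lambda_i(x,y)$ has tail copula $\Lambda_i$. Under any bivariate extreme-value copula, each variable is stochastically increasing in the other [10]. Join the two copulas conditionally independently given $Y$. ∎

*Proof of Proposition 2.3.* Direct integration in (2.1) gives

$$\int_0^\infty\Lambda_\nu(u,1)\,u^{-3/2-s}\,du=\frac{M_\nu(s)}{1/4-s^2},\qquad|s|<\tfrac12 .$$

Take logarithmic derivatives at $s=0$. On $(1,\infty)$, substitute $u\mapsto1/u$ and use homogeneity. This gives $\kappa=M_\nu'(0)/M_\nu(0)$, from which the other assertions follow. ∎

## Appendix B: Proof of results in Section 3

### B.1. Preliminaries

For a signed measure $\mu$ on $\mathbb R$, put $\|\mu\|_\pm=\int e^{\pm|r|/2}|\mu|(dr)$. Let $\mathcal N$ be the set of nonzero positive measures with $\|\nu\|_+<\infty$. If $\nu\in\mathcal N$ and $\|\nu\|_+\le1$, then $\nu\in\mathcal L$ and its tail dependence coefficient is $\|\nu\|_-$. The triangle inequality on $\mathbb R$ gives

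$$\|\mu*\sigma\|_\pm\le\|\mu\|_\pm\|\sigma\|_+,\qquad\text{and}\qquad\|\mu*\sigma\|_-\ge\|\mu\|_-\|\sigma\|_-\ \text{ if }\mu,\sigma\ge0. \tag{B.1}$$

We write $\nu\vee\nu'$ for the smallest measure dominating both $\nu$ and $\nu'$.

**Lemma B.1.** Let $0<z\le\frac12$, and let $\nu,\nu'\in\mathcal N$ satisfy

$$\|\nu\vee\nu'\|_+\le1,\qquad \min(\|\nu\|_-,\|\nu'\|_-)\ge\chi_0,\qquad\|\nu-\nu'\|_-\le Kz^\gamma .$$

Then there are $F,F'\in\mathcal F$ with tail copulas $\Lambda_\nu,\Lambda_{\nu'}$ and $\sup_A|F(A)-F'(A)|\le2Kz^{1+\gamma}$.

*Proof.* Let $\lambda$ be Lebesgue measure on $I=[0,\frac12]$, and let $\mathsf U$ be the uniform distribution on $(\frac12,1]$. If a measure $G$ on $I^2$ has margins $G_1,G_2\le\lambda$, then

$$Q_G=G+(\lambda-G_1)\otimes\mathsf U+\mathsf U\otimes(\lambda-G_2)+G(I^2)\,\mathsf U\otimes\mathsf U \tag{B.2}$$

is a probability measure with uniform margins.

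Take $G=\Lambda_\nu$ on $I^2$. Take $G'=\Lambda_{\nu'}$ on $[0,z]^2$ and $G'=\Lambda_\nu$ on the rest of $I^2$. Both measures are dominated by $\Lambda_{\nu\vee\nu'}$, so their margins are dominated by $\lambda$. Let $F,F'$ have uniform margins and survival copulas $Q_G,Q_{G'}$. These coincide with $\Lambda_\nu,\Lambda_{\nu'}$ near the origin, so the tail copulas are as claimed.

The variation of $\Lambda_\nu-\Lambda_{\nu'}$ on $[0,m]^2$ is $m\|\nu-\nu'\|_-\le Kmz^\gamma$. The remainder in (1.2) is zero for $F$. For $F'$ it is zero when $m=\max(u,v)\le z$, and at most $Km^{1+\gamma}$ otherwise. So $F,F'\in\mathcal F$.

Finally, each of the four terms in (B.2) changes by at most $Kz^{1+\gamma}$ in variation norm. The supremum over events is half of the variation norm. ∎

Let $B>1$. For $\nu_1,\nu_2\in\mathcal N$, put $m=\min(\|\nu_1\|_-,\|\nu_2\|_-)$. Call $(\nu_1,\nu_2)$ a *$B$-pair* if $\|\nu_1\vee\nu_2\|_+\le Bm$, and define its *distance* to be $\|\nu_1-\nu_2\|_-/m$. Put

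$$z_n=(8Kn)^{-1/(1+\gamma)},\qquad d_n=Kz_n^\gamma\asymp n^{-\gamma/(1+\gamma)} .$$

**Lemma B.2.** Let $\mathcal D$ be a direction rule. Suppose that $\varepsilon_*:=-\log(B^2\chi_0)>0$, that $z_n\le\frac12$, and that $\varepsilon_n(\mathcal D)<\varepsilon\le\varepsilon_*$. Then for every $B$-pair with distance at most $d_n$, some positive multiple of $\nu_2*\check\nu_1*\delta_\varepsilon$ lies in $\mathcal D$.

*Proof.* Rescale so that $m=1$, and put $\sigma=B^{-2}e^{-\varepsilon/2}\check\nu_1*\delta_\varepsilon$. By (B.1), $\|\sigma\|_+\le1/B$ and $\|\sigma\|_-\ge B^{-2}e^{-\varepsilon}\ge\chi_0$. By (B.1) again, $\nu=\nu_1*\sigma$ and $\nu'=\nu_2*\sigma$ satisfy the conditions of Lemma B.1 with $z=z_n$.

The resulting distributions are within $1/(4n)$ in total variation. So every test between them based on $n$ observations has errors summing to at least $3/4$.

The measure $\nu$ is the tilt of the symmetric measure $B^{-2}\nu_1*\check\nu_1\in\mathcal L$ with $(\alpha,\beta)=(1,e^{-\varepsilon})$. It therefore belongs to $\mathcal H_1(\varepsilon)$. Since $\varepsilon>\varepsilon_n(\mathcal D)$, the measure $\nu'$ cannot belong to $\mathcal H_0$. ∎

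For small $d>0$, let $n(d)$ be the largest $n$ with $d_n\ge d$, so that $n(d)\asymp d^{-(1+\gamma)/\gamma}$. Put $\omega(d)=\varepsilon_{n(d)}(\mathcal D)$.

**Lemma B.3.** Let $\mathcal D$ be transitive, with $\varepsilon_n(\mathcal D)\to0$. There is a subset of $\mathcal N$, whose members we call *admissible*, and a real function $\Phi$ on it, with the following properties.

(i) If two of $\nu,\nu',\nu*\nu'$ are admissible, then so is the third, and $\Phi(\nu*\nu')=\Phi(\nu)+\Phi(\nu')$.

(ii) If $\nu\in\mathcal N$ is symmetric about $t$, then it is admissible and $\Phi(\nu)=t$.

(iii) $\Phi\ge0$ on the admissible members of $\mathcal D$.

(iv) Let $B^2\chi_0<1$ and let $d$ be small enough. If one member of a $B$-pair with distance at most $d$ is admissible, then so is the other, and $|\Phi(\nu_1)-\Phi(\nu_2)|\le\omega(d)$.

The same $\Phi$ serves for all values of $\chi_0$ for which $\varepsilon_n(\mathcal D)\to0$.

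*Proof.* Let $\mathcal V$ be the additive group of real functions on $[0,\frac12]$. Define $\ell:\mathcal N\to\mathcal V$ by

$$\ell(\nu)(s)=\log M_\nu(s)-\log M_\nu(-s).$$

This map turns convolution into addition and reflection into negation. It ignores positive scalar factors, and it vanishes exactly when $\nu=\check\nu$. So $\ell(\mathcal D)$ is closed under addition and does not contain $0$.

We use the classical order extension argument [8]. By Zorn's lemma, there is a maximal set $\mathcal S\supset\ell(\mathcal D)$ in $\mathcal V$ with these two properties. If $f\ne0$ and $f\notin\mathcal S$, maximality gives $-jf\in\mathcal S$ for some integer $j\ge1$. If also $-f\notin\mathcal S$, then $j'f\in\mathcal S$ for some $j'\ge 1$. This would give $0=j'(-jf)+j(j'f)\in\mathcal S$, which is false. Hence

$$f\prec f'\iff f'-f\in\mathcal S$$

defines a total order on $\mathcal V$ that is compatible with addition.

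Let $e_t=\ell(\delta_t)$, so that $e_{s+t}=e_s+e_t$. Lemma B.2 with $\nu_1=\nu_2=\delta_0$ shows that $e_t\succ0$ for all small $t>0$, and hence for all $t>0$. The set

$$\mathcal V_0=\{f:\ e_{-t}\prec f\prec e_t\text{ for some }t>0\}$$

is a subgroup. For $f\in\mathcal V_0$, put $\Phi(f)=\sup\{t:e_t\prec f\}$. Then $e_s\prec f\prec e_t$ whenever $s<\Phi(f)<t$. It follows that $\Phi$ is additive and nondecreasing, with $\Phi(e_t)=t$.

Call $\nu$ admissible if $\ell(\nu)\in\mathcal V_0$, and write $\Phi(\nu)=\Phi(\ell(\nu))$. This gives (i)–(iii). For (iv), apply Lemma B.2 to the pair in both orders. It gives $e_{-\varepsilon}\prec\ell(\nu_1)-\ell(\nu_2)\prec e_\varepsilon$ for every $\varepsilon\in(\omega(d),\varepsilon_*]$, and this interval is nonempty for small $d$. ∎

In the rest of this subsection, we keep the assumptions of Lemma B.3 and fix $B>1$ with $B^2\chi_0<1$.

Write $\exp(\mu)=\sum_{j\ge0}\mu^{*j}/j!$, and let $c_B=\min(\frac12,\log B)$. For $r>0$ and $0\le t\le c_Be^{-r/2}$, the measures $\exp(t\delta_r)$ and $\delta_0$ form a $B$-pair with distance at most $2te^{-r/2}$. By (iv) and (i), $\exp(t\delta_r)$ is admissible for all $t\ge0$. The function $t\mapsto\Phi(\exp(t\delta_r))$ is additive and tends to zero as $t\downarrow0$, so it is linear:

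$$\Phi(\exp(t\delta_r))=t\,\varphi(r),\qquad t\ge0. \tag{B.3}$$

Taking $t=c_Be^{-r/2}$ in (iv) gives

$$|\varphi(r)|\le Ce^{r/2}\,\omega(e^{-r})\qquad\text{for large }r. \tag{B.4}$$

Now fix $h>0$ and put $q=e^{h/2}$. We identify a power series $P(w)=\sum_m p_mw^m$ with the measure $\sum_m p_m\delta_{mh}$. Products then correspond to convolutions, and $\|P\|_\pm=\sum_m|p_m|q^{\pm m}$.

The next lemma is the main step. It extends (B.3) to measures whose logarithmic series diverges in the norm $\|\cdot\|_+$.

**Lemma B.4.** Suppose that $\omega(d)=O(d^a)$ for some $a>0$. Let $P$ be a polynomial of degree $p$ with nonnegative coefficients and $P(0)=1$. Assume that $q^{2p}<B$ and that $P$ has no zero in $|w|\le q^{1-2a}$. Write $\log P(w)=\sum_{m\ge1}c_mw^m$ near $w=0$. Then $P$ is admissible and

$$\Phi(P)=\sum_{m\ge1}c_m\,\varphi(mh).$$

*Proof.* Choose $\rho\in(q^{1-2a},q)$ smaller than the modulus of every zero of $P$. Factoring $P$ shows that $|c_m|\le p\rho^{-m}/m$. Let $A$ be a constant to be chosen. For a large integer $N$, put

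$$J=\lceil A(q/\rho)^N\rceil,\qquad\theta_j=j/J,\qquad P_j(w)=P(\theta_jw).$$

For $1\le j\le J$, define the signed measure

$$\mu_j=\sum_{1\le m<N}c_m(\theta_j^m-\theta_{j-1}^m)\,w^m .$$

Since $\theta_j^m-\theta_{j-1}^m\le m/J$, we have $\|\mu_j\|_+\le p/\{A(q/\rho-1)\}$. Choose $A$, independently of $N$, so that $q^{2p}\exp\|\mu_j\|_+\le B'$ for some fixed $B'<B$.

Let $\mu_j^\pm$ be the positive and negative parts of $\mu_j$, and set

$$\nu_1=P_j\exp(\mu_j^-),\qquad\nu_2=P_{j-1}\exp(\mu_j^+).$$

These positive measures are both dominated by $P_j\exp(|\mu_j|)$. Hence

$$\|\nu_1\vee\nu_2\|_+\le P_j(q)\exp\|\mu_j\|_+\le B'P_j(1/q),\qquad \min_i\|\nu_i\|_-\ge P_{j-1}(1/q)\ge1 .$$

As $P_j(1/q)-P_{j-1}(1/q)=O(1/J)$, they form a $B$-pair for every $j$ once $N$ is large.

As formal power series, $\log\nu_1-\log\nu_2=\log P_j-\log P_{j-1}-\mu_j$ has no terms of degree below $N$. So $\nu_1-\nu_2$ is supported on $[Nh,\infty)$, and

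$$\|\nu_1-\nu_2\|_-\le q^{-2N}\|\nu_1\vee\nu_2\|_+.$$

The distance of the pair is thus at most $Bq^{-2N}$.

Start from $P_0=\delta_0$. By induction, Lemma B.3(i), (iv) and (B.3) show that each $P_j$ is admissible and that

$$\Big|\Phi(P_j)-\Phi(P_{j-1})-\sum_{m<N}c_m(\theta_j^m-\theta_{j-1}^m)\varphi(mh)\Big|\le Cq^{-2aN},$$

where $C$ does not depend on $j$ or $N$. Summing over $j$ gives

$$\Big|\Phi(P)-\sum_{m<N}c_m\varphi(mh)\Big|\le CJq^{-2aN}\le C\,(q^{1-2a}/\rho)^N ,$$

which tends to zero as $N\to\infty$. ∎

### B.2. Proofs

*Proof of Theorem 3.2.* Suppose that $\varepsilon_n(\mathcal D)=O(n^{-b})$ with $b>\gamma/(2\gamma+2)$. Then $\omega(d)=O(d^a)$ with $a=b(1+\gamma)/\gamma>\frac12$. Choose $B\in(1,\chi_0^{-1/2})$ and $h>0$ with $e^h<B$, and put $R=q^{2a-1}>1$.

By (B.4), $\varphi(mh)=O(R^{-m})$. So

$$g(\theta)=\sum_{m\ge1}\frac{(-1)^{m-1}}m\,\varphi(mh)\,\theta^m \tag{B.5}$$

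is holomorphic in $|\theta|<R$, and $g(0)=0$. Lemma B.4 gives $\Phi(1+\theta w)=g(\theta)$ for $0<\theta<R$.

The measure $(1+\theta w)(1+w/\theta)=1+(\theta+1/\theta)w+w^2$ is symmetric about $h$. By Lemma B.3(i) and (ii),

$$g(\theta)+g(1/\theta)=h,\qquad 1/R<\theta<R .$$

By the identity theorem, this holds throughout the annulus $1/R<|\theta|<R$. Averaging over the unit circle gives $h=2g(0)=0$, a contradiction. ∎

*Proof of Theorem 3.1.* (a) Let $\nu=c_0N(0,s^2)$ and $\nu'=c_0N(\varepsilon,s^2)$. Choose $c_0\in(\chi_0,1)$ and $s>0$ so that $\|\nu\|_->\chi_0$ and $\|\nu\|_+<1$. The symmetric measure $\nu$ belongs to $\mathcal H_0$ for every rule. For small $\varepsilon$, the measure $\nu'$ is a tilt of size $\varepsilon$, and

$$\|\nu-\nu'\|_+\le C\varepsilon,\qquad\int(d\nu'/d\nu-1)^2\,d\nu\le C\varepsilon^2.$$

Apply the construction in Lemma B.1 with $z=(C\varepsilon/K)^{1/\gamma}$. We bound the chi-square divergence of $Q_{G'}$ from $Q_G$ over the four blocks of (B.2).

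- The first block contributes at most $Cz\varepsilon^2$.
- Each of the next two contributes at most $Cz\varepsilon^2$. Indeed, $\lambda-G_i$ has density at least $1-\|\nu\|_+$, while $G_i-G_i'$ has a density bounded by $C\varepsilon$ and supported on $[0,z]$.
- The last block contributes at most $Cz^2\varepsilon^2$.

The total is at most $C\varepsilon^{2+1/\gamma}$. For $\varepsilon=cn^{-\gamma/(2\gamma+1)}$ with $c$ small, the laws of the two samples are therefore within $1/4$ in total variation. This proves (a).

(b) Let $U_i=1-F_X(X_i)$ and $V_i=1-F_Y(Y_i)$, with ranks $R_i$ and $S_i$. The estimator of [3] is $\eta_{k,n}(X|Y)=3\int_0^1\widehat\Lambda(u,1)^2du$, where

$$k\widehat\Lambda(u,1)=\#\{i:R_i\le\lceil ku\rceil,\ S_i\le k-1\}.$$

The sets $\{i:R_i\le\lceil ku\rceil\}$ and $\{i:nU_i\le ku\}$ are nested, and the same holds for the second coordinate. So this count differs from $\#\{i:nU_i\le ku,\ nV_i\le k\}$ by at most

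$$\big|\#\{i:nU_i\le ku\}-\lceil ku\rceil\big|+\big|\#\{i:nV_i\le k\}-(k-1)\big| .$$

The three counts involving $U_i,V_i$ are binomial with variance at most $k$. By (1.2), for large $n$ and uniformly in $u\in[0,1]$,

$$\mathbb E|\widehat\Lambda(u,1)-\Lambda(u,1)|\le Ck^{-1/2}+K(k/n)^\gamma\le Cn^{-\gamma/(2\gamma+1)} . \tag{B.6}$$

The same holds with the coordinates exchanged. Hence $\mathbb E|\Delta_{k,n}-\Delta|\le Cn^{-\gamma/(2\gamma+1)}$.

Suppose that $\chi_0>3/4$. A tilt of size $t>0$ can be written as $\Lambda_0(x,e^{-t}y)$ with $\Lambda_0$ symmetric. Put $f(u)=\Lambda_0(u,1)$. For $e^{-t}\le\theta\le1$, the tail copula $\Lambda_0(x,\theta y)$ has ETA coefficients

$$\eta_1=3\theta^3\int_0^{1/\theta}f^2,\qquad\eta_2=\frac3\theta\int_0^\theta f^2,$$

and tail dependence coefficient $\chi=f(\theta)=\theta f(1/\theta)\ge\chi_0$. Every tail copula satisfies $\Lambda(u,1)\le\min(u,\chi)$ on $[0,1]$, so $\eta_i\le3\chi^2-2\chi^3$. Therefore

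$$-\theta^2\frac d{d\theta}\,\frac{\eta_1-\eta_2}\theta=6\chi^2-2\eta_1-2\eta_2\ge2\chi_0^2(4\chi_0-3)=:c_1>0 .$$

Since $\eta_1=\eta_2$ at $\theta=1$, integration gives $\Delta\ge c_1(1-e^{-t})$. By Markov's inequality, the test that rejects when $\Delta_{k,n}>c_1(1-e^{-\varepsilon})/2$ has the asserted rate.

For general $\chi_0$, use $\mathcal D_T$ with

$$T(\Lambda)=\int_0^1\{\Lambda(u,1)^3-\Lambda(1,u)^3\}\,u^{-5/2}\log(1/u)\,du=\int_{\mathbb R}sL(s)^3\,ds,$$

where $L(s)=\int e^{-|r-s|/2}\nu(dr)\ge\chi_0e^{-|s|/2}$. For a tilt of size $t>0$, the function $L$ is symmetric about $t$, so $T\ge\frac43\chi_0^3t$. Estimate $T$ by replacing $\Lambda(u,1)$ with $\min\{\widehat\Lambda(u,1),u\}$, and similarly for $\Lambda(1,u)$. The error in each cube is at most $3u^2|\widehat\Lambda-\Lambda|$. So (B.6) and Markov's inequality again give the asserted rate. ∎

## Appendix C: Proof of results in Section 4

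We extend $\kappa$ to $\mathcal N$ by $\kappa(\nu)=\int r\,d\nu/\nu(\mathbb R)$.

**Lemma C.1.** If $\kappa\ge0$ on a direction rule $\mathcal D$, then $\varepsilon_n(\mathcal D)\ge c\,n^{-\gamma/(2\gamma+2)}\log n$ for all large $n$.

*Proof.* Fix $B\in(1,\chi_0^{-1/2})$ and define $r$ by $(B-1)e^{-r}=d_n$. For large $n$, the measures $\nu_1=\delta_0+(B-1)e^{-r/2}\delta_r$ and $\nu_2=\delta_0$ form a $B$-pair with distance $d_n$. By Lemma B.2, every $\varepsilon\in(\varepsilon_n(\mathcal D),\varepsilon_*]$ satisfies $\varepsilon-\kappa(\nu_1)\ge0$. So $\varepsilon_n(\mathcal D)\ge\min\{\varepsilon_*,\kappa(\nu_1)\}$, and $\kappa(\nu_1)\asymp re^{-r/2}\asymp d_n^{1/2}\log(1/d_n)$. ∎

*Proof of Theorem 4.1.* Let $W(s)=3s(1-s)_+^2$, and for $j=0,1$ put

$$\psi_j(x,y)=W\Big(\frac{x+y}k\Big)\frac{\{\log(y/x)\}^j}{\sqrt{xy}},\qquad\widehat m_j=\sum_{i=1}^n\psi_j(R_i,S_i),\qquad m_j=\int r^j\,\nu(dr),$$

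with $U_i,V_i,R_i,S_i$ as in the proof of Theorem 3.1. Then $\kappa_{k,n}=\widehat m_1/\widehat m_0$ and $\kappa=m_1/m_0$, where $m_0\ge\chi_0$ and $|m_1|\le2$. We prove that, for large $n$,

$$\mathbb E|\widehat m_j-m_j|\le Cb_k,\qquad b_k:=k^{-1/2}\log k. \tag{C.1}$$

This gives the first assertion. Rejecting when $\kappa_{k,n}>\varepsilon/2$ then gives the upper bound on $\varepsilon_n(\mathcal D_\kappa)$, and Lemma C.1 gives the lower bound.

Fix $j$ and write $\psi=\psi_j$. Since $\int_0^\infty W(s)\,ds/s=1$, fact 3 of Section 2.1 gives $\int\psi\,d\Lambda=m_j$. The function $W$ has a Lipschitz derivative, and almost everywhere

$$|\psi|+x|\psi_x|+y|\psi_y|+xy|\psi_{xy}|\le C\,\frac{x+y}{k\sqrt{xy}}\Big(1+\Big|\log\frac yx\Big|\Big)\,\mathbb I(x+y\le k). \tag{C.2}$$

Let $\mu_n$ be $n$ times the law of $(nU_1,nV_1)$. Its margins are Lebesgue measure on $[0,n]$. By (1.2) and $k^{1+\gamma}\le n^\gamma$,

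$$\big|\mu_n([0,x]\times[0,y])-\Lambda(x,y)\big|\le\min\{x,\,Cy/k\},\qquad x\le y\le2k. \tag{C.3}$$

In each step we treat the region $x\le y$; the other region is symmetric.

*Step 1: bias.* We have $\psi(x,y)=\int_x^\infty\int_y^\infty\psi_{xy}$. Fubini's theorem applies because both distribution functions are at most $\min(x,y)$. With (C.2), (C.3) and the substitution $x=uy$, it gives

$$\Big|\int\psi\,d\mu_n-m_j\Big|\le\frac Ck\int_0^k dy\int_0^1u^{-3/2}\Big(1+\log\frac1u\Big)\min\Big(u,\frac1k\Big)du\le Cb_k .$$

*Step 2: two integral bounds.* By (C.2) and the Lebesgue margins,

$$\int_{x<1,\ x\le y}|\psi|\,d\mu_n\le C\int_0^1\frac{1+\log(k/x)}{\sqrt{kx}}\,dx\le Cb_k . \tag{C.4}$$

We also claim that, for $p\in\{\frac12,1\}$,

$$\int_{1\le x\le y\le2k}\frac{y^p}x\,d\mu_n\le Ck^p. \tag{C.5}$$

For $1\le T\le2k$, let $\sigma$ be the probability measure $t^{-2}dt+T^{-1}\delta_T$ on $[1,T]$. Then $\sigma([x,T])\le1/x$ for all $x>0$, with equality on $[1,T]$. By (C.3), the masses that $\mu_n$ and $\Lambda$ give to $[0,t]\times(T/2,T]$ differ by at most $C$ for $t\le T$. Integrating against $\sigma(dt)$ gives

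$$\int_{1\le x\le T,\ T/2<y\le T}\frac{d\mu_n}x\le\int_{T/2<y\le T}\frac{d\Lambda}x+C=M_\nu(\tfrac12)\log2+C\le C .$$

Multiply by $T^p$ and sum over $T=2k\,2^{-l}\ge1$ to obtain (C.5).

*Step 3: fluctuation.* Consider $\sum_i\psi(nU_i,nV_i)$, whose mean is $\int\psi\,d\mu_n$. By (C.4), the terms with $\min(nU_i,nV_i)<1$ have expected absolute sum at most $Cb_k$. By (C.2) and (C.5) with $p=1$, the sum of the other terms has variance at most $Cb_k^2$.

*Step 4: ranks.* Given $(nU_1,nV_1)=(x,y)$, the variables $R_1-1$ and $S_1-1$ are binomial with $n-1$ trials and success probabilities $x/n$ and $y/n$. It remains to show that

$$\int\mathbb E_{x,y}\big|\psi(R_1,S_1)-\psi(x,y)\big|\,d\mu_n(x,y)\le Cb_k .$$

By (C.2), we always have $|\psi(R_1,S_1)|\le Cb_k$. Together with (C.4), this settles the region $x<1$, which has $\mu_n$-mass at most one.

If $y>2k$, then $\psi(x,y)=0$, and Chernoff's bound gives $\mathbb P_{x,y}(S_1\le k)\le e^{-cy}$. This region therefore also contributes at most $Cb_k$.

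Finally, let $1\le x\le y\le2k$, and put $\xi=\log(R_1/x)$ and $\zeta=\log(S_1/y)$. Apply the mean value theorem in logarithmic coordinates. Both coordinates stay at least one along the segment, so (C.2) gives

$$|\psi(R_1,S_1)-\psi(x,y)|\le C\,\frac{\log k}k\sqrt{\frac yx}\,\big(|\xi|e^{|\xi|}+|\zeta|e^{|\zeta|}\big).$$

For $x\ge1$, the binomial moments satisfy $\mathbb E(R_1/x-1)^2\le2/x$ and $\mathbb E(R_1/x)^4\le C$. Also,

$$\mathbb ER_1^{-4}\le24\,\mathbb E\{R_1(R_1+1)(R_1+2)(R_1+3)\}^{-1}\le24x^{-4}.$$

Since $|\xi|\le e^{|\xi|}|e^\xi-1|$, the Cauchy–Schwarz inequality gives $\mathbb E|\xi|e^{|\xi|}\le Cx^{-1/2}$. Likewise, $\mathbb E|\zeta|e^{|\zeta|}\le Cy^{-1/2}\le Cx^{-1/2}$. By (C.5) with $p=\frac12$, this region contributes at most $Cb_k$. This proves (C.1). ∎

*Proof of Theorem 4.2.* Take $\Phi$ from Lemma B.3. Since $\chi_0$ is arbitrary, property (iv) holds for every $B>1$, with a modulus depending on $B$ that satisfies $\omega(d)=o(d^{1/2}\log^3(1/d))$. By (B.4), $\varphi(r)=o(r^3)$.

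Lemma B.4 now applies with every $a<\frac12$ and every $B$. So, for every $h>0$, its conclusion holds for all polynomials with nonnegative coefficients, $P(0)=1$ and no zero in the closed unit disc.

We use Pólya's theorem [12, Theorem 56] in one variable: if a real polynomial $Q$ is positive on $[0,\infty)$, then all coefficients of $(1+w)^JQ(w)$ are positive for large $J$.

*Step 1: continuity.* Suppose that admissible measures $\nu_j$ converge weakly to $\nu\in\mathcal N$, with $\sup_j\|\nu_j\|_+<\infty$. Let $\sigma$ be the standard normal law. By Scheffé's lemma, $\nu_j*\sigma\to\nu*\sigma$ in total variation. So these measures form $B$-pairs for one fixed $B$, with distances tending to zero. By Lemma B.3(i), (ii) and (iv), $\nu$ is admissible and $\Phi(\nu_j)\to\Phi(\nu)$.

*Step 2: $\varphi(r)=r$.* Fix $h>0$. The function $g$ in (B.5) is holomorphic in the open unit disc. For $|\tau|<\pi$, the polynomial $Q_\tau(w)=(1+e^{i\tau}w)(1+e^{-i\tau}w)$ is positive on $[0,\infty)$. Fix $\tau_0\in(-\pi,\pi)$ and choose $J$ so that $(1+w)^JQ_\tau(w)$ has positive coefficients for all $\tau$ near $\tau_0$. For $0<\theta<1$, Lemma B.4 gives

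$$\Phi\big((1+\theta w)^JQ_\tau(\theta w)\big)=J\,\Phi(1+\theta w)+2\operatorname{Re}g(\theta e^{i\tau}).$$

Let $(\theta,\tau)\to(1,\tau_0)$. The two measures in this display tend to measures that are symmetric about $(J+2)h/2$ and $h/2$, respectively. Step 1 and Lemma B.3(ii) show that $2\operatorname{Re}g(\theta e^{i\tau})\to h$. As $\theta\uparrow1$, this convergence is therefore locally uniform in $\tau\in(-\pi,\pi)$.

The functions $h-2\operatorname{Re}g(\theta e^{i\tau})$ are the Abel means of the periodic distribution

$$\sum_{m\in\mathbb Z}(-1)^ma_me^{im\tau},\qquad a_0=h,\qquad a_m=\frac{\varphi(|m|h)}{|m|}\quad(m\ne0).$$

This distribution is thus supported at $\tau=\pi$. It is a finite combination of derivatives of the point mass there, so $a_m$ is a polynomial in $m$. That polynomial is even and $o(m^2)$, hence constant. Therefore $\varphi(mh)=mh$ for all $m\ge1$. For the polynomials covered by Lemma B.4, we obtain

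$$\Phi(P)=h\sum_mmc_m=hP'(1)/P(1)=\kappa(P).$$

*Step 3: $\Phi=\kappa$ on $\mathcal N$.* Let $\mathcal G$ be the set of admissible measures with $\Phi=\kappa$. If two of $\nu,\nu',\nu*\nu'$ lie in $\mathcal G$, so does the third. By Lemma B.3(ii), $\mathcal G$ is closed under shifts, reflection and positive scalar multiples. It is also closed under the limits in Step 1, along which $\kappa$ is continuous by uniform integrability.

By Step 2 and the limit $P(\theta w)\to P(w)$, the set $\mathcal G$ contains every polynomial with nonnegative coefficients and no zero in the open unit disc. By reflection and a shift, it also contains those whose zeros all lie in the closed unit disc.

Now let $P$ have nonnegative coefficients and $P(0)>0$. Write $P=P_1P_2$ with real factors, where $P_1$ has the zeros of modulus at least one and $P_2$ has the rest. Both factors can be taken positive on $[0,\infty)$. For large $J$, Pólya's theorem then puts $(1+w)^JP_1$ and $(1+w)^JP_2$ in $\mathcal G$. Since $(1+w)^{2J}\in\mathcal G$, it follows that $P\in\mathcal G$.

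As $h$ was arbitrary, $\mathcal G$ contains every finitely supported member of $\mathcal N$ on any lattice $h\mathbb Z$. Truncation and rounding toward zero approximate every $\nu\in\mathcal N$ in the sense of Step 1. Hence $\mathcal G=\mathcal N$.

Lemma B.3(iii) now gives $\kappa\ge0$ on $\mathcal D$, and Lemma C.1 gives the last assertion. ∎
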